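\documentclass[journal,onecolumn,10pt,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newcommand\E{\mathbb{E}}
\newcommand\Prb{\mathbb{P}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Nd{\mathcal{N}(\mathbf{0},\mathbf{I}_d)}
\newcommand\RCC{R_{\mathrm{RCC}}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The One-Shot Cost of Perception for Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information rate-distortion-perception (RDP) function describes what long block codes can achieve. Wang, Bi, and Zhang showed that a diffusion codec based on reverse channel coding (RCC) comes within a logarithmic overhead of it on a single Gaussian sample. We determine how far this guarantee can be improved. We consider an i.i.d.\ standard Gaussian source, squared error, a fixed squared Wasserstein-2 perception level $P<1$, and unlimited common randomness, and we measure rate by the conditional entropy of the message. As the information rate $R$ (in nats) tends to zero, the best code of any fixed blocklength needs $(1+o(1))\sqrt{\pi R/\ln(1/R)}$ bits per sample, while the best scalar RCC needs $\Theta(\sqrt R)$. Thus the information RDP function, the optimal scalar code, and scalar RCC are separated by unbounded factors. For scalar codes we obtain the entire low-rate RDP surface up to a distortion error of smaller order than the rate. Uniformly over all rates and blocklengths $d$, we prove that the optimal overhead is $\frac12\ln(1+d(1-e^{-2R}))+O_P(1)$ nats per block. For $d=1$ its supremum is exactly $\frac12\log_2(\pi e/6)\approx0.255$ bit, against about $0.521$ bit for the best RCC.
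\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{perceptual} compressor has to keep each reconstruction close to its source and also keep the distribution of reconstructions close to that of the data. Blau and Michaeli \cite{BM} expressed the cost of these two requirements by the information rate-distortion-perception (RDP) function. For squared error and the Wasserstein-2 distance, it reads
\begin{align}
R(D,P)=\min_{p_{\hat X|X}} I(X;\hat X)\quad\text{s.t.}\quad \E\|X-\hat X\|^2\le D,\quad W_2^2(p_X,p_{\hat X})\le P. \label{eq:rdp}
\end{align}
With unlimited common randomness, long block codes approach this rate. A one-shot code exceeds it by at most a logarithmic term \cite{TW}, by the strong functional representation lemma \cite{LEG}. See \cite{CK} for a recent overview.

Wang, Bi, and Zhang \cite{WBZ} realize this guarantee with a pre-trained diffusion model. Following DiffC \cite{DiffC}, their encoder conveys a noisy copy of the source by reverse channel coding (RCC), and their decoder selects the perception level by scaling the score. For a scalar Gaussian source, their Theorem~4 places the one-shot rate $R^1$ in the interval
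\begin{align}
R(D,P)\le R^1\le R(D,P)+\log_2\big(R(D,P)+1\big)+4\qquad\text{(in bits)}. \label{eq:wbz}
\end{align}
They note that the RCC module may be replaced by other methods, including dithered quantization, and they suggest treating vector sources dimension by dimension. Generative compression, however, often works far below one bit per dimension, where (\ref{eq:wbz}) does not determine even the order of $R^1$. It also leaves open whether a noisy Gaussian copy is the right object to send in one shot.

Without a perception constraint, the answer is classical. Entropy-coded scalar quantization loses $0.255$ bit at high rates \cite{GP,GLL}. At low rates, Marco and Neuhoff \cite{MN} proved that it reaches the Gaussian rate-distortion function within a factor $1+o(1)$. With a perception constraint, earlier work established the existence of optimal randomized quantizers \cite{SLY}, studied the uniform source on a circle \cite{TA,ZT}, and analyzed distribution-preserving dithered quantizers at high rate or in high dimension \cite{LKK}. Recent work compares one-shot codes for spherical sources with their Gaussian limit \cite{Sph}. To our knowledge, none of these results determines the order of the optimal one-shot Gaussian rate as $R(D,P)\to0$.

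We show that every nontrivial perception constraint destroys the low-rate efficiency of short codes, and we quantify the loss. For a standard Gaussian source, with unlimited common randomness and rate measured by entropy, the contributions are the following.
\begin{itemize}
\item We find the low-rate RDP surface of scalar codes up to a distortion error $o(R)$ at rate $R$, uniformly in $P$ (Theorem~\ref{thm:scalar}). For fixed $P<1$, the distortion falls by an explicit multiple of $R\sqrt{\ln(1/R)}$, whereas (\ref{eq:rdp}) predicts a multiple of $\sqrt R$. A simple sign code is optimal to leading order, at every blocklength for which a block carries at most one bit (Theorem~\ref{thm:block}).
\item For fixed $P<1$, we determine the optimal overhead up to an additive constant, uniformly over all rates and blocklengths $d$ (Theorem~\ref{thm:overhead}). Codes can stay within a constant factor of $R(D,P)$ if and only if $d=\Omega(1/R(D,P))$ (Corollary~\ref{cor:ratio}).
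\item We prove that the best constant that can replace the overhead in (\ref{eq:wbz}) is $\frac12\log_2(\pi e/6)$ bit (Theorem~\ref{thm:constant}). No scalar RCC module attains it, and for fixed $P<1$ every such module is worse than the optimal scalar code by an unbounded factor at low rates.
\end{itemize}

\textbf{Notations:} Rates are in nats unless stated otherwise. The standard normal density and distribution function are $\varphi$ and $\Phi$, with $Q=1-\Phi$, and $\gamma$ is the standard Gaussian measure. The variable $\chi_d$ is distributed as the norm of a $\Nd$ vector. We write $H$, $h$, and $h_b$ for entropy, differential entropy, and the binary entropy function, and $x_+=\max\{x,0\}$.

\section{Background}

\subsection{Codes of Finite Blocklength}
Let $X\sim\Nd$. A \emph{code} consists of common randomness $U$ independent of $X$, a countably valued message $M=f(X,U)$, and a reconstruction $\hat X=g(M,U)$. Its rate is $H(M|U)/d$. Private randomness can be included in $U$ without increasing the rate. The code \emph{achieves} $(D,P)$ if
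\[
\E\|X-\hat X\|^2\le dD,\qquad W_2^2(p_X,p_{\hat X})\le dP .
\]
Let $R_d(D,P)$ be the infimum of the rates of such codes. Let $D_d(R,P)$ be the infimum of the distortions achievable with rate at most $R$ and perception level $P$. The case $d=1$ is the one-shot setting of (\ref{eq:wbz}). Since $H(M|U)$ bounds the expected length of any prefix code from below, all our converses also apply to codeword lengths.

\subsection{The Gaussian RDP Function and Reverse Channel Coding}
Throughout, $P\in[0,1]$ and $v=1-\sqrt P$. At rate zero the least distortion is $1+v^2$. For $0<D\le1+v^2$, the scalar Gaussian RDP function \cite{ZQCK} has the parametric form
\begin{align}
R(D,P)=-\tfrac12\ln(1-r^2),\qquad D=1-r^2+(v-r)_+^2,\qquad r\in[0,1). \label{eq:param}
\end{align}
The expression for $D$ is strictly decreasing in $r$, and it equals $1+v^2-2vr$ when $r\le v$. We reserve $r$ for this parameter. The minimum in (\ref{eq:rdp}) is attained by
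\begin{align}
Z=rX+\sqrt{1-r^2}\,N,\qquad \hat X=\max\{r,v\}\,Z, \label{eq:channel}
\end{align}
where $N$ is standard normal and independent of $X$. In \cite{WBZ}, the RCC module delivers $Z$ with $r=\sqrt{\bar\alpha_t}$, and the score-scaled decoder supplies the multiplier. We let $\RCC(r)$ be the least rate of a scalar code whose output has the same joint law with $X$ as $Z$. It is a lower bound on the rate of every exact scalar RCC module.

\subsection{The Best Decoder for a Given Encoder}
For an encoder of finite rate, put $\tilde X=\E[X|M,U]$ and
\[
s^2=\frac1d\E\|\tilde X\|^2,\qquad c=\frac1d\max\E\big[\|\tilde X\|\,\chi_d\big],\qquad w=\sqrt{1+s^2-2c},
\]
where the maximum is over couplings of $\|\tilde X\|$ and $\chi_d$. The following lemma specializes the distortion-perception formula of \cite{FMM} to an isotropic source.

\begin{lemma}\label{lem:decoder}
Consider an encoder of rate at most $R$. Then $s^2\le c\le s\le\sqrt{1-e^{-2R}}$ and $1-c\le w\le1$. Every decoder with perception level $P$ has distortion at least
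\[
1-s^2+(w-\sqrt P)_+^2=:1+v^2-G .
\]
After a shared random rotation of the source, this value is attained by $\hat X=(1-\theta)\tilde X+\theta\tilde N$, where $\theta=(1-\sqrt P/w)_+$, $\tilde N\sim\Nd$, and $\langle\tilde X,\tilde N\rangle\ge0$. The gain $G$ satisfies
\begin{align}
G\le s^2+2vc,\qquad \big|G-(1-v)s^2-2vc\big|\le c^2 . \label{eq:gain}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decoder}.
\end{proof}

Since $w\le1$, the level $P=1$ is equivalent to having no perception constraint.

\section{The RDP Surface at Low Rates}

The test channel (\ref{eq:channel}) moves every posterior mean by a small amount, which gives $c=s\approx\sqrt{2R}$. A short code of low entropy cannot do this. It almost always sends its most likely message, so $\tilde X$ is almost always close to zero. We first make this obstruction quantitative and then derive the resulting RDP surface.

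\subsection{Centroids and Entropy}
The scalar quantizer with a single threshold $t$ has the following ratios of $\E|\tilde X|$ and $\E\tilde X^2$ to its entropy:
\[
A_1(t)=\frac{2\varphi(t)}{h_b(\Phi(t))},\qquad A_2(t)=\frac{\varphi(t)^2}{\Phi(t)Q(t)\,h_b(\Phi(t))}.
\]
For $x,y\ge0$, define
\[
\Gamma(x,y)=\sup_{t\in\mathbb R}\{xA_2(t)+yA_1(t)\},\qquad \kappa=A_1(0)=\frac{\sqrt{2/\pi}}{\ln2}.
\]

\begin{lemma}\label{lem:centroid}
(a) In every dimension, every encoder satisfies $\E\|\tilde X\|\le\kappa H(M|U)$. Moreover, $A_1(t)<\kappa$ for $t\ne0$.

(b) If $d=1$, then $x\E\tilde X^2+y\E|\tilde X|\le\Gamma(x,y)H(M|U)$ for all $x,y\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:centroid}.
\end{proof}

The bound in (a) is linear in the entropy. A bound in terms of mutual information alone can only give its square root.

\subsection{Optimal Scalar Codes}

\begin{theorem}\label{thm:scalar}
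As $R\to0$, uniformly in $P\in[0,1]$,
\begin{align}
D_1(R,P)=1+v^2-R\,\Gamma\Big(1-v,\;2v\sqrt{2\ln(1/R)}\Big)+o(R). \label{eq:surface}
\end{align}
In particular, for each fixed $P<1$,
\begin{align}
D_1(R,P)=1+v^2-\frac{4v}{\sqrt\pi\ln2}\,R\sqrt{\ln\frac1R}-\frac{2(1-v)}{\pi\ln2}\,R+o(R). \label{eq:fixedP}
\end{align}
\end{theorem}
\begin{proof}
The converse rests on Lemma~\ref{lem:centroid}(b). The matching code uses one threshold on a small fraction of the samples and assigns those samples to the tails of the output distribution. See Appendix~\ref{app:scalar}.
\end{proof}

Since $\Gamma(1,0)=2$, the edge $P=1$ of (\ref{eq:surface}) is the theorem of Marco and Neuhoff \cite{MN}, namely $D_1(R,1)=1-2R+o(R)$. The transition from their law to (\ref{eq:fixedP}) takes place when $v$ is of order $1/\sqrt{\ln(1/R)}$. For comparison, (\ref{eq:param}) gives distortion $1+v^2-2v\sqrt{2R}+o(R)$ at fixed $P<1$.

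\subsection{Block Codes Carrying at Most One Bit}
Let $B=dR/\ln2\in(0,1]$ be the number of bits per block. Choose $q\ge0$ with $\Prb(\chi_d\ge q)=B$, and put $\mu_d(B)=\E[\chi_d\mid\chi_d\ge q]$. The \emph{sign code} works as follows.
\begin{enumerate}
\item The encoder and decoder share $U\sim\Nd$.
\item If $\|U\|\ge q$, the encoder sends the bit $M=\operatorname{sign}\langle X,U\rangle$. Otherwise it sends nothing, and $M=1$.
\item The decoder outputs $\hat X=vMU$.
\end{enumerate}
As in \cite{WBZ}, the encoder does not depend on the perception level.

\begin{theorem}\label{thm:block}
For all $d\ge1$, $P\in[0,1]$, and $0<R\le(\ln2)/d$,
\[
1+v^2-2v\kappa\mu_d(B)R-6R\;\le\;D_d(R,P)\;\le\;1+v^2-2v\kappa\mu_d(B)R .
\]
The right-hand side is the distortion of the sign code.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

The same appendix shows that
\begin{align}
\max\{\E\chi_d,\,Q^{-1}(B/2)\}\le\mu_d(B)\le\sqrt d+\sqrt{2\ln(1/B)}. \label{eq:mu}
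\end{align}
Hence $\mu_d(B)\to\infty$ whenever $R\to0$. For fixed $P<1$, the sign code therefore attains a fraction $1-o(1)$ of the optimal gain, uniformly over $d\le(\ln2)/R$.

\section{Coding Overhead: Optimal Codes and Reverse Channel Coding}

We now turn to arbitrary rates. We first determine the overhead at every blocklength up to a constant, and then find the exact constants for scalar codes.

\subsection{The Overhead at Every Blocklength}

\begin{theorem}\label{thm:overhead}
For all $d\ge1$, $P\in[0,1]$, and $0<D\le1+v^2$, with $r$ as in (\ref{eq:param}),
\[
\tfrac12\ln(1+v^2dr^2)-4\;\le\;d\big(R_d(D,P)-R(D,P)\big)\;\le\;\tfrac12\ln(1+dr^2)+6 .
\]
The upper bound is met by a single use of the Poisson functional representation on the whole block, followed by the decoder in (\ref{eq:channel}).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:overhead}.
\end{proof}

For $P<1$ the two bounds differ by at most $10+\ln(1/v)$. At a fixed positive rate, an overhead of $\frac12\ln d$ is familiar from lossy coding \cite{ZYW} and from channel simulation \cite{SW}. The additional content of Theorem~\ref{thm:overhead} is its uniformity in the rate, for arbitrary codes.

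\begin{remark}
This uniformity is caused by perception. Fix the total information $n=dR(D,P)$ and let $d\to\infty$. For $P<1$ the overhead is $\frac12\ln(1+n)+O_P(1)$. For $P=1$ it tends to zero, because $R_d\le R_1$ and $R_1(D,1)/R(D,1)\to1$ by Theorem~\ref{thm:scalar}.
\end{remark}

\begin{corollary}\label{cor:ratio}
Fix $P<1$ and write $R=R(D,P)>0$.

(a) For every fixed $d$, as $R\to0$,
\[
R_d(D,P)\sim\frac{\sqrt\pi\ln2}{2}\,\frac{r}{\sqrt{\ln(1/r)}}\sim(\ln2)\sqrt{\frac{\pi R}{\ln(1/R)}} .
\]

(b) Along any sequence of pairs $(d,D)$, the ratio $R_d(D,P)/R$ stays bounded if and only if $dR$ stays bounded away from zero.
\end{corollary}
\begin{proof}
For small $r$, the required gain $1+v^2-D$ equals $2vr$, and $r\sim\sqrt{2R}$.

(a) Fix $\lambda>0$. By Theorem~\ref{thm:block} and (\ref{eq:mu}), the best gain at rate $\lambda r/(\kappa\sqrt{2\ln(1/r)})$ is $(1+o(1))2v\lambda r$. This eventually suffices if $\lambda>1$ and eventually fails if $\lambda<1$.

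(b) Let $n=dR$. Theorem~\ref{thm:overhead} bounds the ratio by $1+(\frac12\ln(1+2n)+6)/n\le2+6/n$. Conversely, suppose that $n\to0$ along a subsequence, and fix $\lambda>0$. At rate $\lambda R$ we have $B=\lambda n/\ln2$, and (\ref{eq:mu}) gives
\[
R\mu_d(B)\le\sqrt R\,\Big(\sqrt n+\sqrt{2n\ln(1/B)}\Big)=o(\sqrt R).
\]
By Theorem~\ref{thm:block}, the best gain is $o(r)$. Thus rate $\lambda R$ eventually fails, for every $\lambda$.
\end{proof}

\subsection{Exact Constants for Scalar Codes}
To assess the architecture of \cite{WBZ}, we need the cost of its best possible scalar RCC module. It follows from two known ingredients: the lower bound of \cite[Prop.~1]{LEG} (see also \cite{GF}) and dithered quantization with a random step \cite{AT,HL}. We record the outcome as a benchmark and include a proof for completeness.

\begin{proposition}\label{prop:rcc}
Let $0<r<1$ and $\sigma=\sqrt{1-r^2}/r$. With $X,N$ independent standard normal variables,
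\[
\RCC(r)=-\E\ln\big|\Phi(X+2\sigma N)-\Phi(X)\big|-1 .
\]
As $r\to0$, $\RCC(r)\sim\kappa_0r$, where $\kappa_0=(2\pi)^{-1/2}\int_{\mathbb R}h_b(\Phi(t))\,dt$. With $\gamma_E$ denoting Euler's constant,
\[
\sup_{0<r<1}\big\{\RCC(r)+\tfrac12\ln(1-r^2)\big\}=\tfrac12(\ln\pi+\gamma_E-1).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rcc}.
\end{proof}

\begin{theorem}\label{thm:constant}
For every $P\in[0,1]$,
\[
\sup_{0<D\le1+v^2}\big\{R_1(D,P)-R(D,P)\big\}=\frac12\ln\frac{\pi e}{6}.
\]
For each $r$, one encoder achieves all pairs $(D,P)$ in (\ref{eq:param}) with at most this overhead.
\end{theorem}
\begin{proof}
We use the dithered quantizer with an output transformation from \cite{LKK}, and the converse is the classical high-rate bound. The additional step is to show that, at every rate, making the output exactly Gaussian does not lower its correlation with the source. See Appendix~\ref{app:constant}.
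\end{proof}

Table~\ref{tab} collects the scalar results. Even with an optimal RCC module, sending a Gaussian observation costs about $0.266$ bit more than necessary at high rates. At low rates and fixed $P<1$, it costs a factor of order $\sqrt{\ln(1/r)}$.

\begin{table}[t]
\centering
\caption{One-shot coding of a standard Gaussian sample at a fixed perception level $P<1$.}\label{tab}
\begin{tabular}{lcc}
\toprule
 & Rate in nats as $r\to0$ & Supremum of the overhead\\
\midrule
Information RDP function & $r^2/2$ & $0$\\
Optimal scalar code & $\frac{\sqrt\pi\ln2}{2}\,r/\sqrt{\ln(1/r)}$ & $\approx0.255$ bit\\
Optimal scalar RCC & $\kappa_0r$ & $\approx0.521$ bit\\
Upper bound in (\ref{eq:wbz}) & $4\ln2$ & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussions}

\textbf{On Non-Gaussian Sources:} Our constants depend on the Gaussian law, but the unbounded low-rate gap does not.

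\begin{proposition}\label{prop:general}
Let $X$ be any nonconstant, centered random vector with $\E\|X\|^4<\infty$, and let $D=2\E\|X\|^2-2\epsilon$. As $\epsilon\downarrow0$, the function (\ref{eq:rdp}) satisfies $R(D,0)=O(\epsilon^2)$. In contrast, any codes with $p_{\hat X}=p_X$ and $\E\|X-\hat X\|^2\le D$ satisfy $H(M|U)/\epsilon^2\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\textbf{On Reverse Water-Filling:} Under perfect realism, the vector Gaussian RDP function gives positive rate to every component \cite{Qian}. At a fixed price $\nu$ per nat, a component of variance $\lambda$ receives the rate that minimizes $\lambda D+\nu R$. By (\ref{eq:param}), this is $R\sim2\lambda^2/\nu^2$ as $\lambda\to0$. Separate scalar coding of the components leads to a very different allocation. The gain $G(R)=2-D_1(R,0)$ is concave by time sharing, so its one-sided derivatives lie between $(G(2R)-G(R))/R$ and $G(R)/R$. By (\ref{eq:fixedP}), both are asymptotic to $4\sqrt{\ln(1/R)}/(\sqrt\pi\ln2)$. The optimal scalar rate therefore satisfies
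\[
\ln\frac1R\sim\frac{\pi(\ln2)^2}{16}\,\frac{\nu^2}{\lambda^2}.
\]
Weak components receive exponentially small rates under scalar coding.

\textbf{On the Rate Measure:} The rate $H(M|U)$ is approached by entropy coding the messages of many independent uses. A prefix code for a single use may need up to one more bit, so Theorem~\ref{thm:constant} and the uniform formula (\ref{eq:surface}) are statements about entropy. The sign code needs no entropy coding, because both parties know when a bit is sent. Theorem~\ref{thm:block} and Corollary~\ref{cor:ratio}(a) thus also hold for the expected length of a prefix code chosen by $U$, with the empty codeword allowed. We do not determine $R_1(D,P)$ exactly at intermediate rates.

\section{Conclusions}
We determined the low-rate behavior and the worst-case overhead of one-shot Gaussian RDP coding with unlimited common randomness. The additive overhead in (\ref{eq:wbz}) can be reduced to $\frac12\log_2(\pi e/6)$ bit and no further, and reaching this value requires giving up exact simulation of the Gaussian channel. For $P<1$, no multiplicative guarantee is possible at any fixed blocklength, since the blocklength must grow at least as fast as the inverse of the rate.

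\appendices

\section{Proof of Lemma~\ref{lem:decoder}}\label{app:decoder}
We have $ds^2=\E\langle\tilde X,X\rangle\le\E[\|\tilde X\|\|X\|]\le dc$, and $c\le s$ by the Cauchy--Schwarz inequality. The Gaussian maximum-entropy bound gives
\begin{align}
H(M|U)=I(X;M,U)\ge-\tfrac d2\ln(1-s^2). \label{eq:shannon}
\end{align}
The inequalities $c^2\le s^2\le c$ imply $1-c\le w\le1$.

For any decoder, orthogonality gives $\E\|X-\hat X\|^2=d(1-s^2)+\E\|\tilde X-\hat X\|^2$. The definition of $c$ gives $W_2(p_{\tilde X},p_X)\ge\sqrt d\,w$. By the triangle inequality, $\E\|\tilde X-\hat X\|^2\ge d(w-\sqrt P)_+^2$.

For equality, apply the encoder to $\mathbf OX$, where $\mathbf O$ is a shared Haar orthogonal matrix. The rate and the law of $\|\tilde X\|$ are unchanged, and $\tilde X$ becomes rotationally invariant. Using fresh randomness, draw $\chi_d$ from an optimal coupling given $\|\tilde X\|$. Put $\tilde N=\chi_d\tilde X/\|\tilde X\|$, with an independent uniform direction when $\tilde X=0$. Then $\tilde N\sim\Nd$ and $\E\|\tilde N-\tilde X\|^2=dw^2$. The stated decoder has distortion $1-s^2+\theta^2w^2$, and $\E\|\hat X-\tilde N\|^2=d(1-\theta)^2w^2\le dP$.

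Finally, let $\delta=1-w\in[0,c]$. Then $G=s^2+v^2-(v-\delta)_+^2$, so
\[
s^2+2v\delta-\delta^2\le G\le s^2+2v\delta .
\]
Together with the identity $2\delta=2c-s^2+\delta^2$, this yields (\ref{eq:gain}).

\section{Proof of Lemma~\ref{lem:centroid}}\label{app:centroid}
We use two classical facts. First, the function $m=\varphi/Q$ satisfies $m'(t)=m(t)(m(t)-t)\in(0,1)$ and $m''(t)>0$ on $\mathbb R$ \cite{Sam}. Second, if $\xi$ has density $e^{-V}$ on an interval and $V''\ge1$, then $\Var\xi\le1$ \cite{BL}. Applying this to the exponential tilts of $\xi$ gives $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2/2}$. Jensen's inequality and optimization over $\lambda$ then give, for every event $A$ of positive probability,
\begin{align}
\big(\E[\xi|A]-\E\xi\big)^2\le2\ln\big(1/\Prb(A)\big). \label{eq:subg}
\end{align}
Both parts of the lemma can be averaged over $U$, so we assume that the encoder is deterministic.

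\subsection{Arbitrary Dimension}
Write $p=Q(t)$ and $\mathcal I(p)=\varphi(t)$. Among sets of Gaussian measure $p$, a half-space maximizes the integral of a linear function. Hence a cell $A$ of measure $p$ has $\|\int_Ax\,d\gamma\|\le\mathcal I(p)$. With $F(p)=\mathcal I(p)-\kappa p\ln(1/p)$, it suffices to prove $\sum_iF(p_i)\le0$ for every probability vector $(p_i)$.

Consider two cells first, and let $J(p)=\kappa h_b(p)-2\mathcal I(p)=-F(p)-F(1-p)$. Then $J(0)=J(1/2)=J'(1/2)=0$. Since $\mathcal I''=-1/\mathcal I$,
\[
\mathcal I(p)J''(p)=2-\kappa\big(m(t)+m(-t)\big).
\]
At $t=0$ the right-hand side is $2-4/(\pi\ln2)>0$. By strict convexity of $m$, it decreases strictly to $-\infty$ as $t$ increases. Thus, for some $p_0\in(0,1/2)$, the function $J$ is strictly concave on $(0,p_0)$ and strictly convex on $(p_0,1/2)$. The conditions at $1/2$ give $J>0$ on $[p_0,1/2)$, and concavity then gives $J>0$ on $(0,p_0]$. By symmetry, this proves the two-cell case and shows that $A_1(t)<\kappa$ for $t\ne0$.

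Next, for $t\ge0$,
\[
\frac{d}{dt}\frac{F(Q(t))}{Q(t)}=m(t)\big(m(t)-t-\kappa\big)<0,
\]
because $m(t)-t\le m(0)=\sqrt{2/\pi}<\kappa$. So $F(p)/p$ increases on $(0,1/2]$, and $F(1/2)=0$. If all $p_i\le1/2$, every $F(p_i)$ is nonpositive. If $1/2<p_1<1$, then $\sum_{i\ge2}F(p_i)\le F(1-p_1)$, and the two-cell case applies. The case $p_1=1$ is trivial.

\subsection{Scalar Case}
As $|t|\to\infty$, the estimate $Q(|t|)\sim\varphi(t)/|t|$ gives $A_2(t)\to2$ and $A_1(t)\to0$. Also $A_2\le2$ by (\ref{eq:subg}). In particular, $\Gamma(x,y)\ge2x$ and $\Gamma(1,0)=2$.

It suffices to treat finitely many cells. Indeed, merging all but the first $k$ cells does not increase entropy, and the resulting conditional means converge to $\tilde X$ in $L^2$ as $k\to\infty$. So let there be $k\ge2$ cells, with masses $p_i>0$ and centroids $z_1\le\dots\le z_k$.

We first reduce to intervals by a standard rearrangement (cf.\ \cite{GL}). Replace the cells by consecutive intervals of masses $p_1,\dots,p_k$, with centroids $z_i'$. Then $\sum_{i\ge j}p_i(z_i'-z_i)\ge0$ for every $j$, with equality for $j=1$. Let $\psi(z)=xz^2+y|z|$, and let $\psi'$ be its right derivative. Convexity and summation by parts give
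\[
\sum_ip_i\big(\psi(z_i')-\psi(z_i)\big)\ge\sum_ip_i\psi'(z_i)(z_i'-z_i)\ge0 .
\]
The entropy is unchanged, so we may assume that the cells are intervals.

The cells with positive centroid now form a half-line with some endpoint $t$. Let $S=\mathbf 1\{X>t\}$, which is a function of $M$. Then $\E|\tilde X|=2\varphi(t)=A_1(t)H(S)$. Applying (\ref{eq:subg}) to the law of $X$ given $S$, we obtain
\[
\E\tilde X^2=\E\big(\E[X|S]\big)^2+\E\big(\tilde X-\E[X|S]\big)^2\le A_2(t)H(S)+2H(M|S).
\]
Consequently $\E\psi(\tilde X)\le\Gamma(x,y)H(S)+2xH(M|S)\le\Gamma(x,y)H(M)$.

\section{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}
In any dimension and for any $a\ge0$, the inequality $\chi_d\le a+(\chi_d-a)_+$ and Cauchy--Schwarz give
\begin{align}
dc\le a\,\E\|\tilde X\|+\sqrt{ds^2\,\E(\chi_d-a)_+^2}. \label{eq:split}
\end{align}
In this appendix $d=1$ and $a=\sqrt{2\ln(1/R)}$.

\subsection{Converse Proof}
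Consider an encoder of rate at most $R$. We have $s^2\le2R$ and
\[
\E(\chi_1-a)_+^2\le2\varphi(a)\int_0^\infty u^2e^{-au}\,du=\frac{4R}{\sqrt{2\pi}\,a^3}.
\]
Hence $c\le a\E|\tilde X|+O(Ra^{-3/2})$. Lemma~\ref{lem:centroid}(a) then gives $c^2=O(a^2R^2)=o(R)$. By (\ref{eq:gain}) and Lemma~\ref{lem:centroid}(b),
\[
G\le(1-v)\E\tilde X^2+2va\,\E|\tilde X|+o(R)\le R\,\Gamma(1-v,2va)+o(R).
\]
The error terms are uniform in $v$ and in the encoder.

\subsection{Achievability Proof}
Fix $\epsilon>0$. Choose $t_0$ with $A_2(t_0)\ge2-\epsilon$, and then $T\ge|t_0|$ such that $A_1(t)\le A_1(t_0)$ for $|t|>T$. Since $A_2\le2$, restricting the supremum defining $\Gamma(x,y)$ to $|t|\le T$ loses at most $\epsilon$, for all $x\in[0,1]$ and $y\ge0$.

For $|t|\le T$ and small $R$, let the common randomness activate the encoder with probability $p=R/h_b(\Phi(t))\le1$. When active, it sends $\mathbf 1\{X>t\}$. Otherwise it sends a constant. The rate is $R$, and
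\[
s^2=RA_2(t),\qquad\E|\tilde X|=RA_1(t).
\]
Couple the active event with $\{\chi_1\ge Q^{-1}(p/2)\}$. Uniformly over $|t|\le T$, we have $Q^{-1}(p/2)=a-o(1)$. Hence $c\ge aRA_1(t)-o(R)$. As shown above, $c^2=o(R)$. Choosing the best $t\in[-T,T]$ and the decoder of Lemma~\ref{lem:decoder}, we obtain
\[
G\ge R\big(\Gamma(1-v,2va)-\epsilon\big)-o(R),
\]
uniformly in $v$. Since $\epsilon$ is arbitrary, (\ref{eq:surface}) follows.

Finally, $A_1$ is continuous, vanishes at infinity, and has its unique maximum at $0$, while $A_2$ is bounded and continuous. Thus $\Gamma(x,y)=\kappa y+xA_2(0)+o(1)$ as $y\to\infty$. Since $A_2(0)=2/(\pi\ln2)$, this gives (\ref{eq:fixedP}).

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}
The density of $\chi_d$ is proportional to $e^{-V}$ with $V(z)=z^2/2-(d-1)\ln z$, so $V''\ge1$. Inequality (\ref{eq:subg}) gives the upper bound in (\ref{eq:mu}). The lower bound holds because $\mu_d(B)\ge\E\chi_d$ and $\mu_d(B)\ge q\ge Q^{-1}(B/2)$. Write $\mu=\mu_d(B)$.

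\subsection{Converse Proof}
Since $\mu\ge q$, we have $\E(\chi_d-\mu)_+^2\le B\Var(\chi_d\mid\chi_d\ge q)\le B$. Apply (\ref{eq:split}) with $a=\mu$, together with Lemma~\ref{lem:centroid}(a) and $s^2\le2R$. This gives
\[
c\le\kappa\mu R+\frac{\sqrt{2dRB}}{d}=\kappa\mu R+\sqrt{\frac2{\ln2}}\,R .
\]
By (\ref{eq:gain}), $G\le2R+2vc\le2v\kappa\mu R+6R$.

\subsection{Achievability Proof}
Given $U$ with $\|U\|\ge q$, the sign $M$ is uniform. The sign code therefore has $H(M|U)=B\ln2=dR$ and $MU\sim\Nd$. It follows that $W_2^2(p_X,p_{\hat X})=d(1-v)^2=dP$. Moreover,
\[
\E\langle X,MU\rangle=\sqrt{2/\pi}\;\E\big[\|U\|\mathbf 1\{\|U\|\ge q\}\big]=\sqrt{2/\pi}\,B\mu=d\kappa\mu R ,
\]
which gives the stated distortion.

\section{Proof of Theorem~\ref{thm:overhead}}\label{app:overhead}
Write $R=R(D,P)$. The case $r=0$ is trivial, so assume $r>0$.

\subsection{Converse Proof}

\begin{lemma}\label{lem:cell}
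Let a function $S:\mathbb R^d\to(-\infty,\infty]$ and a number $K>0$ be determined by $(M,U)$, with $S(X)$ and $\ln K$ integrable. If $\gamma\{S\ge t\}\le Ke^{-t}$ for all $t$, then $H(M|U)\ge\E S(X)-\E\ln K-1$.
\end{lemma}
\begin{proof}
Given $(M,U)$, the law of $X$ is $\gamma$ conditioned on a cell of some mass $p$, and $\E\ln(1/p)=H(M|U)$. Hence $\Prb(S(X)\ge t\mid M,U)\le(K/p)e^{-t}$. Integrating this tail gives $\E[S(X)|M,U]\le\ln(K/p)+1$.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $d\ge4$, and let $Y$ be a function of $(M,U)$ with $\E\langle X,Y\rangle=\E\|Y\|^2=d\varrho^2$, where $0<\varrho<1$. Then
\[
H(M|U)\ge-\tfrac d2\ln(1-\varrho^2)+\E\ln L-\ln(2e),\qquad L=\max\Big\{\varrho^2\sqrt d,\ \sqrt{1-\varrho^2}\,\|Y\|\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\tau=1-\varrho^2$, and let $S$ be the log-density of $\mathcal N(Y,\tau\mathbf I_d)$ with respect to $\gamma$. Since $\E\|X-Y\|^2=d\tau$, we have $\E S(X)=-\frac d2\ln\tau$.

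Fix $Y$, put $b=\sqrt\tau\|Y\|$, and let $W\sim\Nd$. Up to an additive constant, $S(Y+\sqrt\tau W)$ equals $\sqrt\tau\langle Y,W\rangle-\varrho^2\|W\|^2/2$. The modulus of its characteristic function is
\[
(1+\varrho^4\omega^2)^{-d/4}\exp\Big(-\frac{b^2\omega^2}{2(1+\varrho^4\omega^2)}\Big).
\]
By Bernoulli's inequality, the first factor is at most $(1+d\varrho^4\omega^2/4)^{-1}$. So the integral over $\omega$ is at most $2\pi/(\varrho^2\sqrt d)$. If $b>0$, splitting at $|\omega|=\varrho^{-2}$ also bounds the integral by
\[
\frac{2\sqrt\pi}{b}+\frac{\pi}{\varrho^2}e^{-b^2/(4\varrho^4)}\le\frac{2\sqrt\pi+\pi}{b},
\]
where we used $ze^{-z^2/4}\le1$. By Fourier inversion, $S(Y+\sqrt\tau W)$ has a density $f_S\le2/L$. A change of measure gives $\gamma\{S\ge t\}=\int_t^\infty e^{-z}f_S(z)\,dz\le(2/L)e^{-t}$. Lemma~\ref{lem:cell} completes the proof.
\end{proof}

Take a code of finite rate achieving $(D,P)$. We may assume that it has the form given in Lemma~\ref{lem:decoder}. Since $w\ge1-s$, we have $D\ge1-s^2+(v-s)_+^2$. Therefore $s\ge r$, and (\ref{eq:shannon}) gives $H(M|U)\ge dR$. This proves the lower bound if $v=0$ or $d\le3$. Assume now that $v>0$ and $d\ge4$.

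Let $u^2=\E\|\hat X\|^2/d$. The perception constraint and the form of the decoder give
\[
v\le u\le(1-\theta)s+\theta\le1 .
\]

\emph{Case 1: $\theta<v/2$.} Then $s\ge v/2$. Take $Y=\tilde X$ and $\varrho=s\ge r$. We have $L\ge s^2\sqrt d\ge vr\sqrt d/2$.

\emph{Case 2: $\theta\ge v/2$.} Take $\varrho=\E\langle\tilde X,\hat X\rangle/(du)\in[0,s]$ and $Y=\varrho\hat X/u$. Since $u\ge v$,
\[
D\ge1+u^2-2u\varrho\ge1-\varrho^2+(v-\varrho)_+^2 ,
\]
so again $\varrho\ge r$. From $\langle\tilde X,\tilde N\rangle\ge0$ we get $\|Y\|\ge\varrho v\|\tilde N\|/2$. One of $\varrho$ and $\sqrt{1-\varrho^2}$ is at least $1/\sqrt2$, so
\[
L\ge\frac{vr}{2\sqrt2}\min\{\sqrt d,\|\tilde N\|\}.
\]
By Jensen's inequality and $\E[d/\|\tilde N\|^2]=d/(d-2)\le2$,
\[
\E\ln\min\{\sqrt d,\|\tilde N\|\}\ge\tfrac12\ln d-\tfrac12\E\ln\big(1+d/\|\tilde N\|^2\big)\ge\tfrac12\ln(d/3).
\]

In both cases Lemma~\ref{lem:spread} yields $H(M|U)-dR\ge\ln(vr\sqrt d)-\ln(4\sqrt6\,e)$. The left-hand side is also nonnegative. The lower bound follows from $\frac12\ln(1+z^2)\le(\ln z)_++\frac12\ln2$ and $\ln(4\sqrt{12}\,e)<4$.

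\subsection{Achievability Proof}
Let $Z$ be the output of $d$ independent copies of the channel (\ref{eq:channel}). The information density is
\[
\iota=\ln\frac{p_{Z|X}(Z|X)}{p_Z(Z)}=dR+\tfrac12\big(\|Z\|^2-\|N\|^2\big),
\]
so $\E\iota=dR$ and $\Var\iota=dr^2$. Also $\Prb(\iota\le-t)\le e^{-t}$, which gives $\E\iota_+\le dR+1$.

The Poisson functional representation produces an index $M\in\{1,2,\dots\}$ from which the decoder obtains an exact sample $Z$, and it satisfies $\E[M|X,Z]\le1+e^{\iota}$ \cite{LEG,LA}. Let $J=\lceil\iota\rceil$, so that $\Var J\le2dr^2+\frac12$. The maximum-entropy bounds for integer variables of given variance and for positive integers of given mean yield
\begin{align*}
H(J)&\le\tfrac12\ln\big(2\pi e(\Var J+\tfrac1{12})\big)\le\tfrac12\ln(1+dr^2)+\tfrac12\ln(4\pi e),\\
H(M|J)&\le1+\E\ln(1+e^J)\le dR+3+\ln2 .
\end{align*}
Hence $H(M|U)\le H(J)+H(M|J)\le dR+\frac12\ln(1+dr^2)+6$. The decoder in (\ref{eq:channel}) achieves $(D,P)$.

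\section{Proof of Proposition~\ref{prop:rcc}}\label{app:rcc}
Quantize $X$ to the nearest point $Y$ of a uniformly shifted grid of step $\Delta$. Then $Y-X$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of $X$. With $\eta(p)=-p\ln p$, averaging over the shift gives the rate
\begin{align}
\mathcal H(\Delta)=\frac1\Delta\int_{\mathbb R}\eta\big(\Phi(t+\Delta)-\Phi(t)\big)\,dt=h(Y)-\ln\Delta . \label{eq:dither}
\end{align}

For any code that simulates (\ref{eq:channel}), define $S(x)=-\ln\gamma\{x':|x'-Z/r|\le|x-Z/r|\}$. Under $\gamma$, the variable $e^{-S}$ is uniform on $[0,1]$. Since $Z/r=X+\sigma N$, Lemma~\ref{lem:cell} with $K=1$ shows that the stated expression is a lower bound on $\RCC(r)$.

Now use the dithered quantizer with the shared random step $\Delta=2\sigma\chi_3$. The product of $\chi_3$ and an independent uniform variable on $[-1,1]$ is standard normal, so $Z=rY$ simulates (\ref{eq:channel}). Each cell is an interval centered at $Z/r$. On a cell of mass $p$, the variable $e^{-S(X)}$ is therefore uniform on $[0,p]$, and Lemma~\ref{lem:cell} holds with equality. This proves the formula and shows that $\RCC(r)=\E\mathcal H(2\sigma\chi_3)$.

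The message is determined by the indicators $\mathbf 1\{X>t\}$ at the thresholds of the quantizer. Subadditivity of entropy thus gives $\Delta\mathcal H(\Delta)\le\int h_b(\Phi(t))\,dt$. By symmetry about $t=-\Delta/2$, the integral in (\ref{eq:dither}) is twice its part over $t\ge-\Delta/2$. Fatou's lemma gives
\[
\liminf_{\Delta\to\infty}\Delta\mathcal H(\Delta)\ge2\int\eta(Q(t))\,dt=\int h_b(\Phi(t))\,dt .
\]
Since $\E[1/(2\chi_3)]=(2\pi)^{-1/2}$, dominated convergence yields $\sigma\RCC(r)\to\kappa_0$ as $r\to0$.

Finally, $\RCC(r)=h(Y|\Delta)-\E\ln\Delta$, and
\[
\tfrac12\ln(2\pi e)\le h(Y|\Delta)\le\tfrac12\ln(2\pi e/r^2),\qquad\E\ln\chi_3=1-\tfrac12(\gamma_E+\ln2).
\]
With $C=\frac12(\ln\pi+\gamma_E-1)$, the overhead lies between $C+\ln r$ and $C$. Letting $r\to1$ identifies its supremum.

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\subsection{Converse Proof}
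We use the high-resolution theorem for entropy-constrained quantization in its Lagrangian form \cite{GP,GLL}. For standard normal $X$, as $\lambda\downarrow0$,
\[
\inf_{f}\Big\{H(f(X))+\frac1\lambda\E(X-f(X))^2\Big\}=h(X)+\frac12\ln\frac{e}{6\lambda}+o(1),
\]
where the infimum is over all deterministic scalar quantizers. Apply it for each value of $U$, with $\lambda=2D$, and average. This gives $R_1(D,P)\ge\frac12\ln\frac{\pi e}{6D}-o(1)$ as $D\to0$. By (\ref{eq:param}), $R(D,P)=\frac12\ln(1/D)+o(1)$. Hence the supremum is at least $\frac12\ln(\pi e/6)$.

\subsection{Achievability Proof}
For $r=0$ no message is needed. For $r>0$, use the dithered quantizer with $\Delta^2/12=(1-r^2)/r^2$. Then $\Var Y=1/r^2$, so $h(Y)\le\frac12\ln(2\pi e/r^2)$. By (\ref{eq:dither}), the rate is at most
\[
-\frac12\ln(1-r^2)+\frac12\ln\frac{\pi e}{6}.
\]
Let $F_Y$ be the distribution function of $Y$, and put $T=\Phi^{-1}\circ F_Y$. This map is smooth and increasing, and $T(Y)$ is standard normal. Apply Gaussian integration by parts conditionally on $Y-X$, which is valid because $T'\ge0$ and $XT(Y)$ is integrable. Jensen's inequality and the change-of-variables formula for entropy then give
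\[
\E[XT(Y)]=\E T'(Y)\ge\exp\big(\E\ln T'(Y)\big)=\exp\big(h(T(Y))-h(Y)\big)\ge r .
\]
Let $u=\max\{r,v\}$ and $\hat X=uT(Y)$. Then $W_2^2(p_X,p_{\hat X})=(1-u)^2\le P$, and the distortion is at most $1+u^2-2ur=D$. The encoder depends only on $r$.

\section{Proof of Proposition~\ref{prop:general}}\label{app:general}
Since $X$ is nonconstant, there is a bounded function $\psi$ with $\E\psi(X)=0$ and $\E[X\psi(X)]\ne0$. For small $\lambda>0$, the density $1+\lambda\psi(x)\psi(\hat x)$ with respect to $p_X\otimes p_X$ defines a coupling with both marginals equal to $p_X$. It has $\E\langle X,\hat X\rangle=\lambda\|\E[X\psi(X)]\|^2$. Its mutual information is at most the $\chi^2$-divergence $\lambda^2(\E\psi(X)^2)^2$. Hence $R(D,0)=O(\epsilon^2)$.

Now consider a code as in the statement, so that $\E\langle X,\hat X\rangle\ge\epsilon$. If some message has conditional probability greater than $1/2$ given $U$, let $\hat X_0$ be its reconstruction. Otherwise let $\hat X_0=0$. Then $\hat X_0$ is independent of $X$, and $\E\|\hat X_0\|^4\le2\E\|X\|^4$. Let $A$ be the event that the message sent has conditional probability at most $1/2$. Markov's inequality gives $\Prb(A)\le H(M|U)/\ln2$, and $\hat X=\hat X_0$ outside $A$. By H\"older's inequality,
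\[
\epsilon\le\E\big[\langle X,\hat X-\hat X_0\rangle\mathbf 1_A\big]\le(1+2^{1/4})\big(\E\|X\|^4\big)^{1/4}\big(\E[\|X\|^4\mathbf 1_A]\big)^{1/4}\,\Prb(A)^{1/2}.
\]
Suppose that $H(M|U)=O(\epsilon^2)$ along some sequence $\epsilon\to0$. Then $\Prb(A)=O(\epsilon^2)$ and $\E[\|X\|^4\mathbf 1_A]\to0$. The right-hand side is then $o(\epsilon)$, which is a contradiction.

\end{document}
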